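# Tight Smoothed Differential Privacy for Sampled Histograms, from One Release to Many Adaptive Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang and Xia (2023) proved that the histogram of a random $\eta$-fraction of a database satisfies smoothed differential privacy (smoothed DP) with an exponentially small $\delta$. Their theorem covers one release and needs $\epsilon>\ln\frac1{1-\eta}$. Its upper and lower bounds separate when some data type is rare.

We give upper and lower bounds on $\delta$ for every $\epsilon\ge0$. Under a logarithmic size condition, they have the same form and differ only in absolute constants. For fixed parameters we also find the exact exponent. We then extend the matching bounds to adaptively chosen histograms for all $\epsilon\le1$, although smoothed DP does not compose adaptively in general. With batches of $T$ out of $n$ records and cells of probability at least $f$, the number of rounds that can be released without added noise is
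$$\Theta\!\left(\frac{\epsilon^2fn(n-T)}{T\ln(1/\delta)}\right),$$
provided $\delta\le n^{-2}$ and $\epsilon f(n-T)$ exceeds a constant multiple of $\ln(1/\delta)$.

## 1 Introduction

Differential privacy (DP) judges a mechanism on its worst database. A mechanism whose only randomness is sampling fails this test, because a record of a unique type is exposed whenever it is drawn. Smoothed DP (Liu et al., 2023) keeps the adversary who knows all records but one, and averages the leakage over databases drawn from a worst-case product distribution. Two settings from that paper show what its main theorem leaves open.

**Example 1 (Elections and training).** If a random $0.2\%$ of the ballots in an election are lost, the theorem protects the tally only for $\epsilon>\ln500\approx6.2$. Liu et al. observed exponential decay of $\delta$ at $\epsilon=0.5,1,2$ numerically. In stochastic gradient descent (SGD) with quantized gradients, the theorem protects a single step. They ask whether a whole training run is private.

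The second question needs more than a composition theorem. Each step depends on earlier outputs, so the analyst may learn enough to choose a query on which the database is atypical.

**How private is a sampled histogram, and how many can be released adaptively?**

**Our Contributions.** Theorem 1 gives two-sided bounds on $\delta$, uniformly in the sampling rate, the alphabet size, the smallest cell probability $f$ and the number of rounds. Corollary 4 turns them into the optimal number of adaptive rounds. Theorem 2 gives the exact exponent for one release.

| | Liu et al. (2023) | This paper |
|---|---|---|
| Range of $\epsilon$, one release | $\epsilon>\ln\frac1{1-\eta}$ | all $\epsilon\ge0$ |
| $\ln(1/\delta)$ for fixed $\eta$, $\epsilon>0$ and alphabet, $fn\to\infty$ | between $\Omega(fn)$ and $O(n\ln\frac1f)$ | $\Theta(fn)$, with the exact constant for fixed distributions |
| Rounds certified at $T=\sqrt n$, $\delta=n^{-2}$, fixed $f$ and $\epsilon\le1$ | $O(\sqrt n)$, fixed in advance | $\Theta(n^{3/2}/\ln n)$, adaptive, optimal |

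*Table 1: Guarantees for the sampling-histogram mechanism.*

One case is not settled. If the analyst is adaptive, draws more than $n$ records in total, and $\epsilon>1$, our upper bound is only the one inherited from $\epsilon=1$.

**Related Work and Discussions.** Chaudhuri and Mishra (2006) showed that sampling at a low rate is private when rare values are few. Li et al. (2012) and Bharadwaj and Cormode (2022) obtain worst-case DP from Bernoulli sampling followed by suppression of small counts. Both need $\epsilon\ge\ln\frac1{1-\eta}$. Like these papers and Liu et al., we start from an explicit likelihood ratio.

Breutigam and Reischuk (2026) treat adaptive queries on disjoint batches, against an adversary who does not know the other records. Bassily and Freund (2016) prove adaptive composition for typical stability, which compares independent databases rather than neighbors. Blanc (2025) shows that subsampling alone ensures generalization under adaptivity. Our conclusion is different: it is privacy against the worst neighbor.

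Our proofs borrow four ideas:

- moment accounting for the privacy loss (Abadi et al., 2016);
- neighbor-preserving projection onto well-behaved inputs (Blocki et al., 2013);
- generalization from DP (Dwork et al., 2015), proved by conditioning on one record at a time as in Rogers et al. (2016) and Steinke et al. (2023);
- chaining of privacy inequalities, as in packing lower bounds (Hardt and Talwar, 2010).

## 2 Smoothed DP and the Sampling-Histogram Mechanism

A database is a vector $x\in\mathcal X^n$. We write $x\simeq x'$ if the two differ in at most one record. For distributions $P,Q$, let $d_\epsilon(P,Q)=\max_{\mathcal S}\big(P(\mathcal S)-e^\epsilon Q(\mathcal S)\big)$.

**Definition 1 (Smoothed DP; Liu et al., 2023).** For a mechanism $\mathcal M$ and a set $\Pi$ of distributions on $\mathcal X$, let
$$\delta_\epsilon(x)=\sup_{x'\simeq x}\max\big\{d_\epsilon(\mathcal M(x),\mathcal M(x')),\ d_\epsilon(\mathcal M(x'),\mathcal M(x))\big\},\qquad
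\delta_{\rm SDP}(\epsilon)=\sup_{\vec\pi\in\Pi^n}\mathbb E_{x\sim\vec\pi}\,\delta_\epsilon(x).$$
Here the records are independent and record $i$ has law $\pi_i$. The mechanism is $(\epsilon,\delta,\Pi)$-smoothed DP if $\delta_{\rm SDP}(\epsilon)\le\delta$.

A *query* is a measurable map $g:\mathcal X\to[m]$ with $m\ge2$. Its *cells* are the sets $g^{-1}(a)$. For $f>0$, the query is *$f$-positive* if $\pi(g^{-1}(a))\ge f$ for all $\pi\in\Pi$ and $a\in[m]$. It is *exactly* $f$-positive if the infimum of these probabilities is $f$. Note that $f\le1/m\le1/2$.

**Algorithm 1 (Sampling-histogram mechanism $\mathcal M_k$).** Fix a batch size $1\le T<n$. In each round $t=1,\dots,k$:

1. The analyst chooses an $f$-positive query $g_t$ as a function of the earlier outputs.
2. The mechanism draws a fresh uniform set of $T$ records and outputs the histogram of their $g_t$-values.

The mechanism of Liu et al. is the case $k=1$, $\mathcal X=[m]$, $g_1=\mathrm{id}$. There, $f$-positivity is their strict positivity assumption in the full-support form that their proof uses. We take analysts to be deterministic. The upper bounds extend to randomized analysts by conditioning on their coins.

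Throughout,
$$\eta=T/n,\qquad \rho=1-\eta,\qquad \lambda=k\eta,\qquad K=f(n-T),\qquad \sigma=\sqrt{\lambda/K}+1/K.$$
Thus $\lambda$ is the number of epochs, and $K$ is the expected number of records from a cell of probability $f$ that a batch leaves out. Our bounds use the nondecreasing function
$$\psi(\epsilon)=\begin{cases}\min\{1,\ \epsilon\ln(1+\epsilon/\lambda)\}&\text{if }\epsilon<\lambda/f,\\ 1&\text{if }\epsilon\ge\lambda/f.\end{cases}$$

The next example shows that the rounds cannot be analyzed separately.

**Example 2 (Smoothed DP does not compose adaptively).** Let the records be uniform bits. First release $y$, obtained by flipping each bit independently with probability $1/3$. This is $(\ln2,0)$-DP. Then release $x$ if it agrees with $y$ in at least $0.6n$ places, and release nothing otherwise. For each fixed $y$, the second mechanism has $\delta_{\rm SDP}(0)=e^{-\Omega(n)}$. Yet the composition reveals $x$ with probability $1-o(1)$.

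## 3 Properties of Sampled Histograms

The upper bound rests on three facts, proved in Appendix A. For a histogram $H$ of $n$ records, let $P_H$ be the law of the histogram of a uniform batch. Two histograms are *neighbors* if they are equal or one unit is moved between two cells.

The first fact is that sampling is private while every cell is well populated.

**Lemma 1 (Populated cells).** Let $N$ be an integer with $\kappa:=\rho N\ge\max\{1,\lambda\}$. Let $P,Q$ be the laws of two $k$-round transcripts. Suppose that after each history their next outputs have laws $P_H$ and $P_{H'}$, where $H,H'$ are neighbors with all entries at least $N$ and may depend on the history. Then, for all $\epsilon\ge0$ and an absolute constant $C$,
$$d_\epsilon(P,Q)\le C\Big(\sqrt{\lambda/\kappa}+1/\kappa\Big)\exp\Big(-\frac{\kappa}{108}\min\{1,\epsilon\ln(1+\epsilon/\lambda)\}\Big).$$
If $T\le N/2$ and $\epsilon\ge2kT/N$, then $d_\epsilon(P,Q)=0$.

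The second fact is that filling the sparse cells gives worst-case DP. The padded mechanism is used only in the analysis.

**Proposition 2 (Padding).** Let $K\ge40\max\{1,\lambda\}$ and $N=\lfloor fn/20\rfloor$. For each analyst there is a mechanism $\widetilde{\mathcal M}$ with the following properties.

(a) For every $\epsilon\ge0$ it is $(\epsilon,\tilde\delta(\epsilon))$-DP, where $\tilde\delta(\epsilon)=C_1\sigma e^{-c_1K\psi(c_1\epsilon)}$ and $0<c_1<1<C_1$ are absolute constants.

(b) If every cell queried along a transcript contains at least $N$ records of $x$, then $\widetilde{\mathcal M}(x)$ and $\mathcal M_k(x)$ give that transcript the same probability.

The third fact is that a DP output rarely leads the analyst to a sparse cell.

**Proposition 3 (Cells stay populated).** Let $\mathcal A$ be $(1,\delta)$-DP with finite range, let $X\sim\vec\pi$, and let $Y=\mathcal A(X)$. Suppose the sets $A(y)\subseteq\mathcal X$ satisfy $\pi_i(A(y))\ge f$ for all $i$ and $y$. Then
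$$\Pr\big[\#\{i:X_i\in A(Y)\}\le fn/20\big]\le e^{-fn/21}+2n\delta/f.$$

So the privacy of $\widetilde{\mathcal M}$ itself ensures that its padding is almost never used. This lets us transfer its guarantee to $\mathcal M_k$.

## 4 The Privacy Level of the Sampling-Histogram Mechanism

The proofs for this section are in Appendix B.

### 4.1 Sampling is private at small $\epsilon$ and stays private under adaptivity

For $\gamma>0$ define
$$\Delta_\gamma(\epsilon)=\min\Big\{\lambda,\ \sigma\exp\big(-\gamma K\psi(\gamma\epsilon)\big)\Big\}.$$

**Theorem 1 (Smoothed DP of $\mathcal M_k$).** There are absolute constants $c,C,C_0>0$ such that the following statements hold for all $\epsilon\ge0$.

(i) **(One release)** If $k=1$, then
$$\delta_{\rm SDP}(\epsilon)\le C\Delta_c(\epsilon)+me^{-fn/21}.$$
If the query is exactly $f$-positive, then also $\delta_{\rm SDP}(\epsilon)\ge\eta(1-f)^{n-T}$.

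For the next two parts, let $k\ge1$ and assume
$$K\ge C_0(1+\lambda)\ln n.\tag{$\star$}$$

(ii) **(Upper bound)** Every adaptive analyst satisfies
$$\delta_{\rm SDP}(\epsilon)\le C\Delta_c(\epsilon)\qquad\text{for }\epsilon\le1.$$
The bound holds for all $\epsilon$ if $\lambda\le1$ or if the queries are fixed in advance.

(iii) **(Tightness)** An analyst who repeats any one exactly $f$-positive query has
$$\delta_{\rm SDP}(\epsilon)\ge c\,\Delta_C(\epsilon).$$

The lower bound holds for every $\Pi$ that admits such a query. Neither (ii) nor (iii) depends on $m$ or $|\mathcal X|$. In the range of (ii), adaptivity therefore changes only the constants.

The exponent has three regimes. It has the Gaussian form $K\epsilon^2/\lambda$ for $\epsilon$ below $\lambda$, and the Poisson form $K\epsilon\ln(1+\epsilon/\lambda)$ above it. It saturates at order $K$ once these expressions reach $K$, or once $\epsilon$ passes a constant multiple of $\lambda/f$.

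**Corollary 4 (Optimal number of rounds).** There are absolute constants $c',C'>0$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le n^{-2}$ and $\epsilon K\ge C'\ln(1/\delta)$, and put
$$k^*=\frac{\epsilon^2fn(n-T)}{T\ln(1/\delta)}.$$
If $k\le c'k^*$, then $\mathcal M_k$ is $(\epsilon,\delta,\Pi)$-smoothed DP for every adaptive analyst. If $k\ge C'k^*$, this fails for an analyst who repeats an exactly $f$-positive query.

For SGD, let $g_t$ be the quantized per-example gradient at the current iterate. Each update is a function of the released histogram, so the corollary covers the entire run. It requires every quantized value to have probability at least $f$ at every iterate. It thus applies to coarse quantizers, and not to high-dimensional gradients with more than $n$ possible values.

**Remark 5.** The remark following Theorem 3 of Liu et al. states an explicit bound that equals $e^{-fn/6}+me^{-fn/8}$ when $1-e^{-\epsilon}=2\eta$. This cannot hold for all $\eta$. Take $m=2$, a fixed $f<1/(3C)$ and a small fixed $\eta$. Part (iii) gives $\delta_{\rm SDP}\ge(c/n)e^{-O(\eta fn)}$, which is larger for large $n$. Their asymptotic statement, with constants depending on $\eta$, is unaffected and follows from part (i).

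### 4.2 One release has an exact exponent

**Theorem 2 (Exact exponent).** Let $k=1$ and $\mathcal X=[m]$, and fix $\Pi$ so that the identity query is exactly $f$-positive. Fix $\epsilon>0$ and let $n\to\infty$ with $T/n\to\eta\in(0,1)$. Then
$$-\frac1n\ln\delta_{\rm SDP}(\epsilon)\longrightarrow I(\epsilon):=\min\big\{\eta\,\mathrm{KL}(p\|\pi)+\rho\,\mathrm{KL}(q\|\pi)\big\}>0.$$
The minimum is over $\pi$ in the closed convex hull of $\Pi$ and distributions $p,q$ on $[m]$ such that
$$(\eta p_a+\rho q_a)\,q_b\ \ge\ e^\epsilon(\eta p_b+\rho q_b)\,q_a\quad\text{for some }a\ne b.\tag{1}$$
Moreover, $I(\epsilon)\to-\rho\ln(1-f)$ as $\epsilon\to\infty$.

Here $p$ and $q$ are the empirical distributions of the sampled and unsampled records. The theorem proves the exponential decay observed in Example 1. Its last statement shows that the lower bound in Theorem 1(i) has the best exponent that is valid for all $\epsilon$.

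## 5 Conclusions and Future Work

Under $(\star)$, we have determined the smoothed privacy profile of sampled histograms up to absolute constants. This covers all $\epsilon$ for fixed queries and $\epsilon\le1$ for adaptive ones. Does the adaptive bound remain true when both $\epsilon$ and the number of epochs are large? And if only the sum of the quantized gradients is released, can positivity of every cell be replaced by a condition suited to high dimension?

## Appendix A. Proofs for Section 3

In the appendices, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

Let $\phi(\theta)=e^\theta-1-\theta$. This function is nonnegative and convex, and $\phi(\theta)\le\phi(|\theta|)$. For $\theta\ge0$ we have $\theta^2/2\le\phi(\theta)\le\theta(e^\theta-1)$. For $0\le\theta\le1$ we have $\phi(\theta)\le\theta^2$.

Theorem 4 of Hoeffding (1963) states that a continuous convex function of a sample sum has no larger mean without replacement than with replacement. For $h\sim P_H$, the count $h_a$ is distributed as the number of successes in $H_a$ draws without replacement from $n$ items, $T$ of which are successes. Also, $e^{\theta y}\le1+\theta y+y^2\phi(|\theta|)$ for $|y|\le1$. Hence
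$$\mathbb Eh_a=\eta H_a,\qquad \operatorname{Var}h_a\le\eta\rho H_a,\qquad \mathbb Ee^{\theta(h_a-\eta H_a)}\le e^{\eta\rho H_a\phi(|\theta|)}.\tag{2}$$

### A.1 Proof of Lemma 1

**Step 1. The loss in one round.** Fix a history with $H'=H-\mathbf e_a+\mathbf e_b$ and $a\ne b$. Rounds with $H=H'$ have zero loss, and for them we set $U=V=0$ below. Since $P_H(h)=\prod_j\binom{H_j}{h_j}/\binom nT$, the privacy loss is
$$\ell=\ln\frac{P_H(h)}{P_{H'}(h)}=\ln\Big(\frac{H_a}{H_a-h_a}\cdot\frac{H_b+1-h_b}{H_b+1}\Big).\tag{3}$$
If $T\le N/2$, then $\ell\le-\ln(1-T/N)\le2T/N$. This proves the last claim of the lemma.

In general, put
$$U=\frac{h_a-\eta H_a}{\rho H_a},\qquad V=\frac{\eta H_b-h_b}{\rho(H_b+1)},\qquad W=U+V+\min\{U^2,|U|\}.$$
Then $\ell=-\ln(1-U)+\ln\big(1+V+\frac{\eta}{\rho(H_b+1)}\big)$. For $u\le1/2$ we have $-\ln(1-u)\le u+\min\{u^2,|u|\}$. Therefore
$$\ell\le W+\eta/\kappa\qquad\text{whenever }U\le1/2.\tag{4}$$

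**Step 2. Moments.** Let $\theta>0$, $z=\eta\kappa\phi(\theta)$ and $s=\kappa\theta/3$. By convexity, $y\,\phi(\kappa\theta/y)\le\kappa\phi(\theta)$ for $y\ge\kappa$. So (2) gives $\mathbb Ee^{\pm\kappa\theta Z}\le e^z$ for $Z\in\{U,V\}$. Both variables are centered, so
$$\mathbb E\phi(\pm\kappa\theta Z)\le e^z-1,\qquad \mathbb E\phi(\kappa\theta|Z|)\le2(e^z-1).\tag{5}$$
We also have $\mathbb EW\le\mathbb EU^2\le\eta/\kappa$ and $s|W|\le\frac23\kappa\theta|U|+\frac13\kappa\theta|V|$. By convexity,
$$\mathbb Ee^{sW}=1+s\,\mathbb EW+\mathbb E\phi(sW)\le1+\theta\eta/3+2(e^z-1)\le e^{\theta\eta/3+2z}.$$

Let $Y$ be the sum of $W+\eta/\kappa$ over the $k$ rounds. Conditioning on each history in turn gives
$$\mathbb E_Pe^{sY}\le\exp\big(2\theta\lambda/3+2\kappa\lambda\phi(\theta)\big)\le\exp\big(1+3\kappa\lambda\phi(\theta)\big).$$
The last step uses $2\theta\lambda/3\le\lambda/\kappa+\kappa\lambda\theta^2/9$ and $\lambda\le\kappa$.

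**Step 3. From moments to $d_\epsilon$.** By (4),
$$d_\epsilon(P,Q)=\mathbb E_P\big(1-e^{\epsilon-\sum\ell}\big)_+\le P(U>1/2\text{ in some round})+\mathbb E_P(Y-\epsilon)_+.$$
For the first term, apply Markov's inequality and (5) with $\theta=1/2$, noting that $\phi(1/2)<0.15$. In each round,
$$P(U>1/2)\le\frac{e^{0.15\eta\kappa}-1}{\phi(\kappa/4)}\le\frac{\eta e^{0.15\kappa}}{\phi(\kappa/4)}=O(\eta e^{-\kappa/10}).$$
The first term is therefore $O(\lambda e^{-\kappa/10})=O(\kappa^{-1}e^{-\kappa/20})$.

For the second term, the inequality $y_+\le e^{sy-1}/s$ gives
$$\mathbb E_P(Y-\epsilon)_+\le\frac3{\kappa\theta}\exp\big(-\kappa\theta\epsilon/3+3\kappa\lambda\phi(\theta)\big).$$
Take $\theta=\max\{\theta_0,\theta_1\}$, where $\theta_0=1/(1+\sqrt{\kappa\lambda})$ and $\theta_1=\ln(1+\frac{\epsilon}{18\lambda})$. We have $3\kappa\lambda\phi(\theta_0)\le3$ and $3\kappa\lambda\phi(\theta_1)\le\kappa\theta_1\epsilon/6$. In either case the right side is at most
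$$3e^3\big(\sqrt{\lambda/\kappa}+1/\kappa\big)e^{-\kappa\theta_1\epsilon/6}.$$
Concavity gives $\theta_1\ge\frac1{18}\ln(1+\epsilon/\lambda)$, which finishes the proof. ∎

### A.2 Proof of Proposition 2

**Step 1. A projection that preserves neighbors.** Put $r=n-mN\ge1$. The *surplus list* of a histogram $H$ contains $(H_a-N)_+$ copies of each $a\in[m]$. If $H$ has $n$ records, this list has at least $r$ entries. Let $\Phi(H)$ be $(N,\dots,N)$ plus the histogram of the $r$ smallest entries. Then $\Phi(H)$ has $n$ records and all its entries are at least $N$. It equals $H$ when all entries of $H$ are at least $N$.

Consider neighbors $G+\mathbf e_a$ and $G+\mathbf e_b$. The surplus list of $G$ has at least $r-1$ entries, and the list of each neighbor arises from it by at most one insertion. So both selections of $r$ entries contain the $r-1$ smallest entries of the list of $G$. Hence $\Phi$ maps neighbors to neighbors.

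Let $\widetilde{\mathcal M}$ answer each query with a draw from $P_{\Phi(H)}$, where $H$ is the histogram of that query on the whole database. Property (b) follows at once.

**Step 2. Privacy.** Since $fn\ge40$, we have $N\ge fn/40$. Thus $\kappa\ge K/40\ge\max\{1,\lambda\}$, and Lemma 1 applies to every ordered pair of neighboring databases. Take $c_1\le1/80$ sufficiently small.

If $c_1\epsilon<\lambda/f$, the lemma gives (a) directly. Otherwise $\epsilon\ge80\lambda/f\ge2kT/N$. In that case, if $T\le N/2$, the divergence is zero. If $T>N/2$, then $\epsilon\ge k\ge\max\{1,\lambda\}$, so the minimum in Lemma 1 is at least $\ln2$. This again gives (a). ∎

### A.3 Proof of Proposition 3

Let $Z_i=\mathbf 1[X_i\in A(Y)]$ and $p_i=\mathbb E[Z_i\mid X_{<i},Y]$. The event $F_i=\{p_i<f/6\}$ is determined by $(X_{<i},Y)$.

Let $X_i'$ be an independent copy of $X_i$. Exchanging $X_i$ and $X_i'$ preserves their joint law and changes one input of $\mathcal A$. So DP gives the middle inequality in
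$$f\Pr[F_i]\le\Pr[F_i,\ X_i'\in A(Y)]\le e\Pr[F_i,\ X_i\in A(Y)]+\delta\le\frac{ef}6\Pr[F_i]+\delta.$$
Hence $\Pr[F_i]\le2\delta/f$.

Next, $\mathbb E[2^{-Z_i}\mid X_{<i},Y]=1-p_i/2\le e^{-p_i/2}$, so $\mathbb E\prod_i2^{-Z_i}e^{p_i/2}\le1$. By Markov's inequality, the probability that $\sum_iZ_i\le fn/20$ and no $F_i$ occurs is at most $2^{fn/20}e^{-fn/12}\le e^{-fn/21}$. A union bound over the $F_i$ completes the proof. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of the upper bounds in Theorem 1

Run $\mathcal M_k$ on two neighbors with the same batches. The transcripts agree unless the changed record is drawn, so $\delta_{\rm SDP}(\epsilon)\le\lambda$ always.

If $k=1$ and $K<40$, this proves (i), because $\Delta_c(\epsilon)\ge\eta e^{-40}/40$ for $c\le1$. In all remaining cases we have $K\ge40\max\{1,\lambda\}$, provided $C_0$ is large.

**Step 1. Removing the padding.** Let $\mathcal B_x$ be the set of transcripts along which some queried cell contains at most $N$ records of $x$. Let $x'\simeq x$ and $z\in\{x,x'\}$. By Proposition 2(b), the laws $\mathcal M_k(z)$ and $\widetilde{\mathcal M}(z)$ agree outside $\mathcal B_x$. They therefore also give $\mathcal B_x$ the same mass. It follows that
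$$\delta_\epsilon(x)\le\tilde\delta(\epsilon)+\sup_{z\simeq x}\Pr[\widetilde{\mathcal M}(z)\in\mathcal B_x].\tag{6}$$

**Step 2. Fixed queries.** Here $\mathcal B_x$ is empty unless one of $km$ fixed cells contains at most $N$ records. Proposition 3 with a constant $\mathcal A$ gives
$$\delta_{\rm SDP}(\epsilon)\le\tilde\delta(\epsilon)+kme^{-fn/21}.$$
Together with the bound $\lambda$, this proves the upper bound in (i).

Under $(\star)$ we have $m\le1/f\le n$, $k\le\lambda n\le n^2$ and $1/n\le\sigma\le2$. For large $C_0$ it follows that
$$kme^{-fn/21}\le n^3e^{-K/21}\le\sigma e^{-K/42}.\tag{7}$$
Since $\psi\le1$, this proves (ii) for fixed queries.

**Step 3. Adaptive queries.** By Proposition 2(a), the supremum in (6) is at most $e\Pr[\widetilde{\mathcal M}(x)\in\mathcal B_x]+\tilde\delta(1)$. Each cell $g_t^{-1}(a)$ is a function of the transcript. Applying Proposition 3 to $\widetilde{\mathcal M}$ for each of the $km$ pairs $(t,a)$, and then (7), gives
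$$\delta_{\rm SDP}(\epsilon)\le\tilde\delta(\epsilon)+\tilde\delta(1)+ekm\Big(e^{-fn/21}+\frac{2n\tilde\delta(1)}f\Big)\le\tilde\delta(\epsilon)+e\sigma e^{-K/42}+7n^5\tilde\delta(1).$$

The inequality $\ln(1+y)\ge y/(1+y)$ gives
$$\psi(\gamma\epsilon)\ge\frac{\gamma^2\epsilon^2}{\epsilon+\lambda}\qquad(0\le\gamma,\epsilon\le1).\tag{8}$$
So $(\star)$ with $C_0\ge10/c_1^3$ implies $c_1K\psi(c_1)\ge10\ln n$, and hence
$$n^5\tilde\delta(1)\le C_1\sigma e^{-c_1K\psi(c_1)/2}.$$
If $\epsilon\le1$, then $\psi(c_1)\ge\psi(c_1\epsilon)$. If $\lambda\le1$, then $\psi(c_1)\ge c_1^2/2\ge(c_1^2/2)\psi(c_1\epsilon)$ for every $\epsilon$. In both cases (ii) follows with $c$ small enough. ∎

### B.2 Proof of the lower bounds in Theorem 1

Let the analyst repeat an exactly $f$-positive query $g$. We use i.i.d. records with law $\pi\in\Pi$. The quantity $\mathbb E\delta_\epsilon(x)$ is a polynomial in the cell probabilities. By continuity we may therefore assume that one cell has probability exactly $f$. Call the records in that cell *marked*.

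**Step 1. A bound valid for all $\epsilon$.** Given $x$, obtain a neighbor by changing whether record 1 is marked. Call the two databases $x^+$ and $x^-$, where record 1 is marked in $x^+$.

If the first batch contains all marked records of $x^+$, then the output is impossible under $x^-$. So $\delta_\epsilon(x)$ is at least the probability that this batch contains record 1 and omits only unmarked records. Averaging over $x$ gives
$$\delta_{\rm SDP}(\epsilon)\ge\eta(1-f)^{n-T}\ge4^{-K}/n,\tag{9}$$
where we used $1-f\ge4^{-f}$ for $f\le1/2$. This completes (i).

**Step 2. Bounds before saturation.**

**Lemma 6.** Let $K\ge64$. For the repeating analyst:

(a) If $K\lambda\ge32$ and $\epsilon\le\lambda/100$, then $\delta_{\rm SDP}(\epsilon)\ge\Omega\big(\min\{1,\sqrt{\lambda/K}\}\big)\,e^{-\epsilon-O(K\epsilon^2/\lambda)}$.

(b) If $K\lambda<32$ and $\epsilon\le\lambda/800$, then $\delta_{\rm SDP}(\epsilon)=\Omega(\lambda)$.

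(c) If $\lambda/800<\epsilon\le10^{-5}\min\{1,\lambda/f\}$, then $\delta_{\rm SDP}(\epsilon)=\Omega\big(\min\{\lambda,\ \sigma e^{-O(K\epsilon\ln(1+\epsilon/\lambda))}\}\big)$.

*Proof.* By Chebyshev's inequality, the number $M$ of marked records lies in $[fn/2,3fn/2]$ with probability at least $1/2$. It suffices to bound $\delta_x:=\delta_\epsilon(x)$ for each such $x$.

Let $x'$ replace one marked record by an unmarked one, and use the same batches for both databases. Let $S$ be the total number of marked draws under $x$. Let $B$ be the number of batches that contain the replaced record. The total under $x'$ is $S-B$. Writing $F(j)=\Pr[S\ge j]$, we have
$$\Pr[S-B\ge j]\ge e^{-\epsilon}F(j)-\delta_x.\tag{10}$$

Given the marked counts of all rounds, $B$ is a sum of independent Bernoulli variables with total mean $S/M$. Put $v=\rho\lambda M\in[K\lambda/2,3K\lambda/2]$. By (2),
$$\mathbb ES=\lambda M,\qquad\operatorname{Var}S\le v,\qquad\mathbb Ee^{\theta(S-\lambda M)}\le e^{v\theta^2}\quad(0\le\theta\le1).$$

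*Part (a).* We show that a small $\delta_x$ would force $F$ to decay more slowly than this moment bound allows.

Let $w=\lceil\lambda/4\rceil$ and $\beta=1-e^{-\lambda/16}$. Given counts with $S\ge\lambda M/2$, the multiplicative Chernoff bound shows that $B<w$ has probability at most $1-\beta$. Thus, for integers $j\ge\lambda M/2$,
$$\Pr[S-B\ge j]\le(1-\beta)F(j)+\beta F(j+w).$$
Put $\alpha=\epsilon+32\epsilon/\lambda$. Concavity of $1-e^{-y}$ gives
$$\frac{e^{-\epsilon}-e^{-\lambda/16}}\beta\ge e^{-\epsilon}(1-16\epsilon/\lambda)\ge e^{-\alpha}.$$
Combining these with (10),
$$F(j+w)\ge e^{-\alpha}F(j)-\delta_x/\beta.\tag{11}$$

Now set
$$j_0=\lceil\lambda M-2\sqrt v\rceil,\qquad\theta=72\epsilon/\lambda+v^{-1/2},\qquad z=\theta\sqrt v,\qquad J=\lceil8v\theta/w\rceil.$$
Since $16\le v\le\lambda M$, we have $j_0\ge\lambda M/2$ and $\theta\le1$. Also $z\ge1$ and $\alpha\le36\epsilon w/\lambda\le\theta w/2$. Chebyshev's inequality gives $F(j_0)\ge3/4$. Iterating (11) and then applying the moment bound,
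$$\tfrac34e^{-\alpha J}-J\delta_x/\beta\ \le\ F(j_0+Jw)\ \le\ e^{-\theta Jw+2z+z^2}\ \le\ e^{-\alpha J-1}.$$
The last step uses $\theta Jw/2\ge\alpha J$ and $\theta Jw/2\ge4z^2$. Hence $\delta_x\ge\beta e^{-\alpha J}/(3J)$.

Finally,
$$\alpha J\le\epsilon+1+4z^2,\qquad Jw\le8z(\lambda+2\sqrt v),\qquad\beta w\ge\lambda/20.$$
These give
$$\delta_x=\Omega\Big(\frac{\lambda}{\lambda+\sqrt v}\,e^{-\epsilon-5z^2}\Big).$$
Since $v\le3K\lambda/2$ and $z^2\le2+O(K\epsilon^2/\lambda)$, part (a) follows.

*Part (b).* Here $\eta\le\lambda<1/2$, so $\lambda M\le3K\lambda\le96$ and $\mathbb ES^2\le97\lambda M$. Therefore
$$\sum_{j=1}^{200}\Pr[S\ge j>S-B]\ge\mathbb E[B\mathbf 1_{S\le200}]=\frac{\mathbb E[S\mathbf 1_{S\le200}]}M\ge\frac{\mathbb ES-\mathbb ES^2/200}M\ge\frac\lambda2.$$
By (10), each summand is at most $\epsilon+\delta_x$. So $\delta_x\ge\lambda/400-\epsilon\ge\lambda/800$.

*Part (c).* The hypotheses give $\eta\le\lambda<0.008$ and $f<0.008$. In particular $M\le n/2$ and $M\le2K$. In one round, a marked count $h$ has likelihood ratio
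$$\frac M{M-h}\Big(1-\frac{T-h}{n-M+1}\Big)\ge e^{h/M}(1-2\eta)\ge e^{h/M-4\eta}$$
between $x$ and $x'$. So the sequence of marked counts has privacy loss at least $S/M-4\lambda$.

Let $j=\lceil2M(\epsilon+4\lambda)\rceil$. On the event $S\ge j$, the loss exceeds $\epsilon$ by at least $j/(2M)\ge1/(2M)$. Hence $\delta_x\ge F(j)/(4M)$.

The hypotheses also give $j-1\le M/2$ and $\lambda M\le j\le kT$. For the last inequality, note that $2M(\epsilon+4\lambda)\le3fn(\epsilon+4\lambda)\le\lambda n=kT$.

Reveal the $kT$ draws one at a time. Until $j$ marked draws have appeared, each draw is marked with conditional probability at least $p=M/(2n)$. Comparison with a binomial variable gives
$$F(j)\ge\binom{kT}jp^j(1-p)^{kT}\ge\Big(\frac{\lambda M}{2j}\Big)^je^{-\lambda M}\ge\Big(\frac{\lambda M}{6j}\Big)^j.$$
If $j=1$, then $\delta_x\ge\lambda/24$. If $j\ge2$, then $j\le4M(\epsilon+4\lambda)=O(\epsilon M)$. As $\epsilon/\lambda>1/800$, this yields
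$$\delta_x\ge\frac1{8K}\,e^{-O(K\epsilon\ln(1+\epsilon/\lambda))}.$$
We may replace $1/K$ by $\sigma$ at the cost of the constants, because $K\sigma=1+\sqrt{K\lambda}\le2e^{K\lambda}$ and $\lambda=O(\epsilon\ln(1+\epsilon/\lambda))$. ∎

**Step 3. Combining the cases.** For large $C_0$, condition $(\star)$ gives $K\ge\max\{64,\lambda,\ln n\}$ and $\sigma\le2$. Take $C\ge10^5$ large compared with the constants in Lemma 6.

If $\psi(C\epsilon)\ge3/C$, then (9) gives $\delta_{\rm SDP}(\epsilon)\ge e^{-3K}\ge\Delta_C(\epsilon)/2$.

Otherwise $C\epsilon<\lambda/f$ and $\psi(C\epsilon)=C\epsilon\ln(1+C\epsilon/\lambda)<3/C$. There are three cases.

- If $\epsilon\le\lambda/800$ and $K\lambda\ge32$, use Lemma 6(a). Here $\sigma\le2\sqrt{\lambda/K}\le2$, $\epsilon\le1+K\epsilon^2/\lambda$ and $\epsilon^2/\lambda\le2\epsilon\ln(1+\epsilon/\lambda)$.
- If $\epsilon\le\lambda/800$ and $K\lambda<32$, use Lemma 6(b) and $\Delta_C\le\lambda$.
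- If $\epsilon>\lambda/800$, then $\ln(1+C\epsilon/\lambda)\ge1$. So $\epsilon<3/C^2$, and Lemma 6(c) applies.

Each case gives $\delta_{\rm SDP}(\epsilon)=\Omega(\Delta_C(\epsilon))$, which proves (iii). ∎

### B.3 Proof of Corollary 4

Let $L=\ln(1/\delta)\ge2\ln n$.

Suppose $k\le c'k^*$, so that $\lambda\le c'\epsilon^2K/L$. Together with $\epsilon K\ge C'L$, this implies $(\star)$ when $c'$ is small and $C'$ is large. By (8),
$$cK\psi(c\epsilon)\ge\tfrac{c^3}2\min\{\epsilon K,\ \epsilon^2K/\lambda\}\ge\tfrac{c^3}2\min\{C',1/c'\}\,L.$$
Since $\sigma\le2$ and $L>1$, Theorem 1(ii) gives $\delta_{\rm SDP}(\epsilon)\le\delta$ for suitable $c',C'$.

Suppose $k\ge C'k^*$, so that $\lambda\ge C'\epsilon^2K/L$. Then $\lambda\ge C'^2\epsilon$, $K\lambda\ge C'^3L$ and $n\ge K\ge C'$. So Lemma 6(a) applies. Moreover $\sqrt{\lambda/K}\ge1/n\ge\sqrt\delta$ and $K\epsilon^2/\lambda\le L/C'$. For large $C'$ we obtain $\delta_{\rm SDP}(\epsilon)=\Omega(\delta^{3/4})$. This exceeds $\delta$, because $\delta\le C'^{-2}$. ∎

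### B.4 Proof of Theorem 2

We use the method of types (Cover and Thomas, 2006, Section 11.1). If $u$ is a possible empirical distribution of $s$ i.i.d. draws from $\pi$ on $[m]$, then its probability lies between $(s+1)^{-m}e^{-s\mathrm{KL}(u\|\pi)}$ and $e^{-s\mathrm{KL}(u\|\pi)}$.

The feasible set is compact, and the objective is continuous because all $\pi_a\ge f$. So the minimum is attained. It is positive because $p=q=\pi$ violates (1).

**Step 1. Upper bound on $\delta_{\rm SDP}$.** Let $h$ and $r$ be the histograms of the sampled and unsampled records, and let $H=h+r$. Let $\mathcal E$ be the event that
$$H_a(r_b+1)>e^\epsilon r_a(H_b+1)\quad\text{for some }a\ne b.$$
By (3), $d_\epsilon(\mathcal M_1(z),\mathcal M_1(z'))\le\Pr[\mathcal E\mid z]$ whenever $z\simeq z'$. Hence $\delta_\epsilon(x)\le\sum_{z\simeq x}\Pr[\mathcal E\mid z]$. Each database has at most $nm$ neighbors, and the probabilities of neighbors differ by a factor of at most $1/f$. Thus
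$$\mathbb E_{\vec\pi}\delta_\epsilon(x)\le(nm/f)\Pr\nolimits_{\vec\pi}[\mathcal E].$$

Let $\bar\pi=\frac1n\sum_i\pi_i$. For a histogram $H$, put $u_a=H_a/(n\bar\pi_a)$. By the AM–GM inequality,
$$\Pr\nolimits_{\vec\pi}[H]\prod_au_a^{H_a}\le\prod_i\langle\pi_i,u\rangle\le\langle\bar\pi,u\rangle^n=1.$$
So $\Pr_{\vec\pi}[H]\le e^{-n\mathrm{KL}(H/n\|\bar\pi)}\le(n+1)^m\Pr_{\bar\pi^n}[H]$. The law of $h$ given $H$ is $P_H$ under both measures. Under $\bar\pi^n$, the histograms $h$ and $r$ are independent multinomials. Therefore
$$\Pr\nolimits_{\vec\pi}[\mathcal E]\le(n+1)^{3m}\max_{(h,r)\in\mathcal E}\exp\Big(-T\,\mathrm{KL}\big(\tfrac hT\big\|\bar\pi\big)-(n-T)\,\mathrm{KL}\big(\tfrac r{n-T}\big\|\bar\pi\big)\Big).$$
Every limit point of triples $(\bar\pi,h/T,r/(n-T))$ with $(h,r)\in\mathcal E$ is feasible. By compactness, $\liminf-\frac1n\ln\delta_{\rm SDP}(\epsilon)\ge I(\epsilon)$.

**Step 2. Lower bound on $\delta_{\rm SDP}$.** Every feasible pair $(p,q)$ is a limit of pairs that satisfy (1) strictly:

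- If some $q_a=0$, choose $b$ with $q_b>0$ and perturb $p$ so that $p_a>0$.
- Otherwise (1) reads $\rho+\eta p_a/q_a\ge e^\epsilon(\rho+\eta p_b/q_b)$. This forces $p_a>0$, so moving a little mass from $q_a$ to $q_b$ makes it strict.

A further small perturbation makes all entries positive.

Fix such a pair, and fix $\pi$ in the closed convex hull of $\Pi$. Since $\mathbb E_{\vec\pi}\delta_\epsilon(x)$ is multilinear in $\vec\pi$, we have $\delta_{\rm SDP}(\epsilon)\ge\mathbb E_{\pi^n}\delta_\epsilon(x)$. Choose histograms with $h/T\to p$ and $r/(n-T)\to q$. For some $\xi>0$ and all large $n$, the loss (3) at $(h,r)$ is at least $\epsilon+\xi$. Thus
$$\delta_{\rm SDP}(\epsilon)\ge(1-e^{-\xi})\Pr\nolimits_{\pi^n}[h,r]=\exp\big(-n[\eta\,\mathrm{KL}(p\|\pi)+\rho\,\mathrm{KL}(q\|\pi)]-o(n)\big).$$
Letting $(\pi,p,q)$ approach a minimizer gives $\limsup-\frac1n\ln\delta_{\rm SDP}(\epsilon)\le I(\epsilon)$.

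**Step 3. Large $\epsilon$.** By (9), $I(\epsilon)\le-\rho\ln(1-f)$ for every $\epsilon$. As $\epsilon\to\infty$, condition (1) forces every limit point of minimizers to satisfy $(\eta p_b+\rho q_b)q_a=0$ for some $a,b$. Then $q$ has a zero entry, so $\mathrm{KL}(q\|\pi)\ge-\ln(1-f)$. Hence $I(\epsilon)\to-\rho\ln(1-f)$. ∎
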